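# Unbiased Minibatch Gradients for Exact Gaussian Processes at a Cost Independent of the Data Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The negative log marginal likelihood (NLML) of a Gaussian process is not a sum over observations, and Krylov estimators of its gradient multiply by the full kernel matrix at every step. We show that in fixed dimension this is unnecessary. For arbitrary points and any Gaussian scale mixture kernel, including the RBF and Matérn kernels, we construct an exactly unbiased estimator of the NLML per observation and of its gradient that reads $O(1)$ labels in expectation. After $O(n\log n)$ preprocessing of the $n$ locations, its expected running time is independent of $n$ and polylogarithmic in the inverse noise level. On spatially sorted data it needs no preprocessing and runs in polylogarithmic time. Its variance is bounded independently of $n$ whenever a misspecification exponent $\alpha$ of the labels is below $1/2$. This covers Matérn models whose smoothness is less than twice the true one. For $\alpha>1/2$ and dimension at least two, the optimal product of work and variance without preprocessing is $n^{2\alpha-1}$, up to logarithmic factors.

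**Key words.** Gaussian processes, stochastic optimization, unbiased estimation, randomized truncation, sublinear algorithms

**AMS subject classifications.** 60G15, 65C05, 65F55, 68W20

## 1. Introduction

Stochastic gradient methods scale to large data sets because a small random batch gives an unbiased gradient whose cost and variance do not grow with the amount of data. This property comes from the objective being an average over observations. It appears to be lost when the objective contains a matrix inverse or a log-determinant.

Gaussian process (GP) training is the standard example. Given locations $x_1,\dots,x_n\in\mathbb R^d$ and labels $y\in\mathbb R^n$, one minimizes the NLML
$$
L(\theta)=\tfrac12\big(y^\top A^{-1}y+\log|A|+n\log2\pi\big),\qquad A=f^2(K+\mu I),
\tag{1.1}
$$
over $\theta=(\log f,\log l,\log\mu)$, where $K$ is a kernel matrix with length-scale $l$.

Existing stochastic methods fall into two groups. The first uses small batches but changes the objective. The gradient of the NLML of a batch is biased [6]. Variational and Vecchia minibatch gradients are unbiased only for a surrogate objective [5, 12], and the exact methods of [22] are designed for finite-dimensional feature spaces. The second group keeps the objective and truncates a Krylov iteration at random [8, 15, 18]. Xu, Cai, Huang, Chow and Xi [24] add preconditioning and a cap on the number of iterations. Their truncated single-sample estimators have the mean of the capped iteration, and their variance bounds depend on the condition number. Every method in this second group reads all the data at every step. So do hierarchical and sparse factorizations [2, 20].

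In this paper we apply the single-sample construction to nested subsets of the data in place of Krylov iterates. For fixed $d$, arbitrary distinct points and every Gaussian scale mixture kernel, we prove the following.

1. There is an estimator of $(L,\nabla L)/n$ that is exactly unbiased for every $y$ and reads $O(1)$ labels in expectation. Its variance is bounded independently of $n$ if the labels have misspecification exponent $\alpha<1/2$ (Theorem 3.8). A correct model has $\alpha=0$, and arbitrary bounded labels have $\alpha=1$.
2. After $O(n\log n)$ preprocessing, which uses neither the labels nor the kernel, its expected running time is independent of $n$. On spatially sorted data it runs in polylogarithmic time with no preprocessing (Theorem 4.2).
3. Without preprocessing, the threshold $1/2$ is sharp for $d\ge2$. Above it, the product of work and variance must be of order $n^{2\alpha-1}$, and our estimator attains this up to logarithms (Theorem 4.3).

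Consequently, for $\alpha<1/2$, an $\epsilon$-stationary point of the exact NLML per observation can be found from $O(\epsilon^{-4})$ labels, whatever the value of $n$ (Corollary 5.1). To our knowledge, no unbiased estimator with bounded variance and sublinear cost was known for these kernels on general point sets.

Cost is measured in exact arithmetic operations. We charge one unit for a kernel value or its derivative in $l$, an elementary function, a floor, or a uniform random number. As is usual for quadtrees, finding the smallest dyadic cube that contains two points also costs one unit.

Section 2 describes the model and the earlier ideas that we use. Section 3 constructs the estimator and bounds its variance. Section 4 treats its cost and the matching lower bound. Section 5 applies it to training, and Section 6 concludes.

## 2. Background

### 2.1. Kernels and hyperparameters

We take the points to be distinct and, after rescaling, to lie in $[0,1)^d$. The kernel is
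$$
\kappa_l(x,x')=\int_{(0,\infty]}\exp\Big(-\frac{\|x-x'\|^2}{2s^2l^2}\Big)\,d\nu(s)
$$
for a probability measure $\nu$. By Schoenberg's theorem [21], these are exactly the continuous radial correlation functions that are positive definite in every dimension. They include the RBF, Matérn and rational quadratic kernels. We call $sl$ the *width* of a component.

The hyperparameters range over a closed box $\Theta\subseteq[-\log\chi,\log\chi]^3$, where $\chi\ge2$. A reference length can be absorbed into $\nu$, so $\chi$ limits only the range over which $l$ is varied. Constants $C$, and those in $O(\cdot)$, depend only on $d$ and on the exponent $\alpha$ defined below. In particular, they do not depend on $\nu$ or on the points.

For $v\in\mathbb R^n$, let $\|v\|_0$ be the number of nonzero entries and put $\hat v(\omega)=\sum_jv_je^{\mathrm i\omega^\top x_j}$. With $g\sim\mathcal N(0,I_d)$,
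$$
v^\top Kv=\int\mathbb E\,\big|\hat v\big(g/(sl)\big)\big|^2d\nu(s)=\int|\hat v|^2\,d\phi_l,
\qquad |\hat v|^2\le\|v\|_0\|v\|^2,
\tag{2.1}
$$
where $\phi_l$ is the spectral measure of $\kappa_l$.

### 2.2. The labels

Unbiasedness and cost will require no assumption on $y$. The variance depends on how well the model describes the labels.

**Definition 2.1.** Let $0\le\alpha\le1$ and $\Lambda\ge1$. A random or deterministic vector $y$ is *$(\alpha,\Lambda)$-compatible* if
$$
\big(\mathbb E|v^\top y|^p\big)^{2/p}\le p\,\Lambda\,\|v\|_0^{\alpha}\;v^\top A(\theta)v
\qquad\text{for all }v\ne0,\ p\ge2,\ \theta\in\Theta .
\tag{2.2}
$$

By Minkowski's inequality, a sum of compatible vectors is compatible, with the larger $\alpha$ and with the values of $\sqrt\Lambda$ added. Signal and noise can therefore be checked separately. In the next statement, $\Lambda$ is maximized over $\Theta$ and raised to $1$ if necessary.

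**Proposition 2.2.** *Condition (2.2) holds in each of the following cases.*

* (a) *$y\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq\Lambda A$. Here $\alpha=0$.*
* (b) *$y_i=u(x_i)$, where $u$ has squared norm at most $\Lambda$ in the reproducing kernel Hilbert space of $f^2\kappa_l$. Here $\alpha=0$.*
* (c) *The $y_i$ are independent, centered and sub-Gaussian with variance proxy $\tau^2$. Here $\alpha=0$ and $\Lambda=C\tau^2/(f^2\mu)$.*
* (d) *$y_i=u(x_i)$ for a centered stationary Gaussian field $u$ with spectral measure $\psi\,d\phi_l$. Here $\Lambda=f^{-2}\mu^{-\alpha}\|\psi\|_{L^{1/\alpha}(\phi_l)}$.*
* (e) *$y$ is any fixed vector. Here $\alpha=1$ and $\Lambda=\|y\|_\infty^2/(f^2\mu)$.*

*Proof.* Cases (a) and (c) are the usual Gaussian and sub-Gaussian moment bounds. Cases (b) and (e) follow from the Cauchy–Schwarz inequality. In case (d), Hölder's inequality and (2.1) give
$$
\operatorname{Var}(v^\top y)=\int|\hat v|^2\psi\,d\phi_l\le\|\psi\|_{L^{1/\alpha}(\phi_l)}\big(\|v\|_0\|v\|^2\big)^{\alpha}(v^\top Kv)^{1-\alpha}.
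$$
Both $\mu\|v\|^2$ and $v^\top Kv$ are at most $f^{-2}v^\top Av$. ∎

Suppose that a Matérn model of smoothness $\beta$ is fitted to a Matérn field of smoothness $\beta_*$, with any length-scales. Then $\psi(\omega)\asymp(1+\|\omega\|^2)^{\beta-\beta_*}$. We may take $\alpha=0$ if $\beta\le\beta_*$, and any $\alpha>1-\beta_*/\beta$ otherwise. Thus $\alpha<1/2$ is available whenever $\beta<2\beta_*$. For an RBF field with length-scale $l_*$ and an RBF model, the corresponding condition is $l<\sqrt2\,l_*$. If instead $\|\Sigma\|$ stays bounded, as for an RBF or Matérn field on a growing domain with separated points, then (a) applies to every model with $\Lambda=\|\Sigma\|/(f^2\mu)$.

### 2.3. Single-sample estimators and related tools

A single-sample estimator of a finite sum $\sum_j\Delta_j$ draws the index $j$ with probability $p_j$ and returns $\Delta_j/p_j$ [16, 19]. It is efficient when the expensive terms are small. Our task is to find such an expansion of (1.1) in which each term involves only part of the data.

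Several ingredients are borrowed. Thin ring separators come from computational geometry [1]. The formula for the precision matrix of a Markov approximation is classical [14]. Lemma 3.4 uses the exponential weights of Combes and Thomas [7]. Splitting a kernel into narrow and wide Gaussians is the Ewald idea used in fast summation [13]. Low-rank bounds for blocks of an inverse, such as the one in the proof of Lemma 3.5, are known for elliptic operators and for kernels associated with them [3, 4]. Finally, Lyons and Oveis Gharan [17] approximate the normalized log-determinant of a graph Laplacian by local sampling, using random walks.

## 3. The separator estimator

For $S\subseteq\{1,\dots,n\}$, let $A_S$ be the principal submatrix of $A$, and let $L_S$ be the NLML (1.1) of the observations in $S$ alone, with $L_\emptyset=0$. We identify indices with their points. The *Morton order* lists the points by a depth-first traversal of the half-open dyadic cubes, so that the points in any dyadic cube are consecutive.

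### 3.1. An exact expansion of the NLML

Put $m_0=8\cdot6^d$.

**Lemma 3.1.** *Let $|S|=m>m_0$, and let $t$ be the least power of two with $t\ge m_0\log_2^2m$. There are a partition $S=P\cup N\cup F$ and a length $h>0$ such that*

1. *$P\cup N$ lies in a cube of side $3h$, and $\operatorname{dist}(P,F)\ge h/t$;*
2. *$|P|\ge m/m_0$, $|F|\ge m/2$ and $|N|\le m/(2t)$.*

*Proof.* Let $q=\lfloor2m/m_0\rfloor$, so that $q\ge\max(2,m/m_0)$. Cut the Morton list of $S$ into runs of $q$ points and a shorter remainder. For each full run take the smallest dyadic cube containing it. Let $B$ be a smallest one of these cubes, and let $h$ be its side.

A dyadic cube of side $h/2$ contains no full run, so it holds fewer than $2q$ points of $S$. The cube of side $3h$ concentric with $B$ therefore holds at most $2q\,6^d\le m/2$ points.

For $0\le j\le t$, let $B_j$ be $B$ enlarged by $jh/t$ on every side. Choose $j\ge1$ so that $B_j\setminus B_{j-1}$ holds the fewest points of $S$. Then take $P=S\cap B_{j-1}$, $N=S\cap(B_j\setminus B_{j-1})$ and $F=S\setminus B_j$. ∎

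We build a tree whose root is the whole data set, breaking ties by a fixed rule. A node with at most $m_0$ points is a leaf. Any other node $S$ has the children $P\cup N$, $N\cup F$ and, if it is nonempty, $N$. Define
$$
\Delta_S=\begin{cases}L_S,&S\text{ a leaf},\\ L_S-L_{P\cup N}-L_{N\cup F}+L_N,&\text{otherwise.}\end{cases}
$$
Give the root the sign $\varepsilon=1$. The first two children of a node inherit its sign, and the child $N$ receives the opposite sign. By induction on the tree,
$$
L=\sum_S\varepsilon_S\Delta_S ,
\tag{3.1}
$$
where the sum runs over all nodes. The tree does not depend on $\theta$, so (3.1) may be differentiated term by term.

The children of a node overlap, but the next lemma shows that the overlap does not accumulate. Consider the random walk from the root to a leaf that chooses each child with probability proportional to its size.

**Lemma 3.2.** *The walk visits the node $S$ with probability $|S|/(nw_S)$, where $1\le w_S\le2$. The tree has depth $O(\log n)$, and $\sum_S|S|=O(n\log 2n)$. For $\zeta>0$ and $a\ge0$,*
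$$
\frac1n\sum_S|S|^{1-\zeta}\log^a(|S|\chi)\le C_{d,\zeta,a}\log^a\chi .
\tag{3.2}
$$

*Proof.* The sizes of the children of a node $U$ add up to $|U|+2|N_U|$. The stated probability therefore holds with $w_S=\prod_U(1+2|N_U|/|U|)$, where the product runs over the proper ancestors of $S$.

A child has at most $1-1/m_0$ times the size of its parent. This gives the depth bound. It also shows that the $k$th proper ancestor of $S$, counted from $k=0$, satisfies $\log_2|U|\ge\log_2m_0+k/m_0$. Hence
$$
\log w_S\le\sum_{k\ge0}\frac1{m_0(\log_2m_0+k/m_0)^2}\le\frac1{m_0\log_2^2m_0}+\frac1{\log_2m_0}<\frac14 .
$$

It follows that, for any function $\varphi\ge0$, the sum $n^{-1}\sum_S|S|\varphi(|S|)$ is at most twice the expected sum of $\varphi$ along the walk. Taking $\varphi=1$ bounds $\sum_S|S|$. For (3.2), take $\varphi(m)=m^{-\zeta}\log^a(m\chi)\le C_{\zeta,a}m^{-\zeta/2}\log^a\chi$ and sum a geometric series. ∎

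Fix $\eta\ge0$. After running the walk, select at most one of its nodes, taking $S$ with probability $|S|^{-1-\eta}/m_0$. These probabilities add up to at most $m_0^{-1}\sum_k(1-1/m_0)^k=1$. Overall, $S$ is selected with probability
$$
p_S=\frac1{m_0\,n\,w_S\,|S|^{\eta}} .
$$
Write $D_S=(\Delta_S,\nabla\Delta_S)\in\mathbb R^4$. The *separator estimator* is
$$
\widehat D=\frac{\varepsilon_SD_S}{n\,p_S}\ \text{ if $S$ is selected},\qquad \widehat D=0\ \text{ if no node is selected.}
\tag{3.3}
$$

**Proposition 3.3.** *For every $y$ and $\theta$,*
$$
\mathbb E\widehat D=\frac1n(L,\nabla L),\qquad
\mathbb E\|\widehat D\|^2\le\frac{2m_0}n\sum_S|S|^\eta\|D_S\|^2 .
$$

*Proof.* The mean is given by (3.1). The second moment equals $\sum_S\|D_S\|^2/(n^2p_S)$, and $w_S\le2$. ∎

### 3.2. The size of an increment

An increment combines the likelihoods of batches with up to $|S|$ points. We now show that they cancel, apart from a polylogarithmic number of directions.

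Fix a node $S$ with $m$ points and put $T=m\chi$. Matrices indexed by a subset of $S$ are padded with zeros, after any inversion. We write $X[U,V]$ for a block, $\sigma_j(X)$ for the $j$th largest singular value, and $\|X\|_*$ for the nuclear norm. For $U\subseteq S$, the eigenvalues of $A_U$ lie in $[T^{-C},T^C]$. The matrix estimates below remain valid on $[-\log2\chi,\log2\chi]^3$, which leaves room for finite differences in $\theta$.

For an internal node, put
$$
G_S=A_{P\cup N}^{-1}+A_{N\cup F}^{-1}-A_N^{-1}.
$$
Multiply the model density of $y_{P\cup N}$ by the model's conditional density of $y_F$ given $y_N$. The result is a centered Gaussian density with precision matrix $G_S$, and it has the model's marginals on $P\cup N$ and on $N\cup F$. Therefore $G_S\succ0$, $\operatorname{tr}G_S^{-1}=\operatorname{tr}A_S$, and $|G_S|=|A_N|/(|A_{P\cup N}||A_{N\cup F}|)$. In particular, the eigenvalues of $G_S$ also lie in $[T^{-C},T^C]$. We obtain
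$$
2\Delta_S=y_S^\top M_Sy_S+\gamma_S,\qquad M_S=A_S^{-1}-G_S,\quad\gamma_S=\log|A_SG_S| .
\tag{3.4}
$$
For a leaf, the first identity holds with $M_S=A_S^{-1}$ and $\gamma_S=\log|A_S|+m\log2\pi$.

**Lemma 3.4.** *Let $K_0$ be the part of $K_S$ formed by the components of width at most $\varrho$, and let $\lambda\ge\max\{1,\log(4m/\mu)\}$. Then*
$$
\big|(K_0+\mu I)^{-1}_{ij}\big|\le\frac2\mu\exp\Big(-\frac{\|x_i-x_j\|}{\varrho\sqrt\lambda}\Big).
$$

*Proof.* Let $a\in\mathbb R^d$ have norm $1/(\varrho\sqrt\lambda)$, and let $X=\operatorname{diag}(e^{a^\top x_i})$. For a width $b\le\varrho$ and $z\in\mathbb R^d$, completing the square gives
$$
e^{a^\top z-\|z\|^2/(2b^2)}=e^{b^2\|a\|^2/2}\;\mathbb E\big[e^{\mathrm ig^\top z/b}\,e^{-\mathrm ib\,g^\top a}\big].
$$
For a real unit vector $v$, this component therefore contributes
$$
e^{b^2\|a\|^2/2}\;\mathbb E\big[|\hat v(g/b)|^2\cos(b\,g^\top a)\big]
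$$
to $v^\top XK_0X^{-1}v$. The cosine is negative only if $|b\,g^\top a|>\pi/2$, which has probability at most $e^{-\pi^2\lambda/8}\le e^{-\lambda}$. The prefactor is below $2$, and $|\hat v|^2\le m$. So the contribution is at least $-2me^{-\lambda}\ge-\mu/2$.

Integrating over the widths gives $v^\top X(K_0+\mu I)X^{-1}v\ge\mu/2$. Hence $\|X(K_0+\mu I)^{-1}X^{-1}\|\le2/\mu$. Now take $a$ in the direction of $x_i-x_j$. ∎

**Lemma 3.5.** *Let $S$ be an internal node and let $\lambda\ge\log(8T)$. There is $r\le C(t\lambda^2)^d$, independent of $\theta$, such that $\sigma_{r+1}(M_S)\le T^Ce^{-\lambda}$.*

*Proof.* We may take $f=1$. Put $\varrho=(h/t)\lambda^{-3/2}$ and write $K_S=K_0+K_1$, with $K_0$ as in Lemma 3.4. Let $Y=(K_0+\mu I)^{-1}$, $Z=A_S^{-1}$ and $U=P\cup N$. From $Z=Y-YK_1Z$ we get
$$
Z[P,F]=Y[P,F]\big(I-(K_1Z)[F,F]\big)-Y[P,U]\,K_1[U,S]\,Z[S,F].
\tag{3.5}
$$
By Lemma 3.4, the entries of $Y[P,F]$ are at most $2e^{-\lambda}/\mu$ in absolute value. The first term thus has norm at most $T^Ce^{-\lambda}$.

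Let $c$ be the center of the cube of side $3h$ containing $U$. The entry of $K_1$ at $x\in U$ and $x'\in S$ is
$$
\int_{sl>\varrho}\mathbb E\big[e^{\mathrm ig^\top(x-c)/(sl)}\,e^{\mathrm ig^\top(c-x')/(sl)}\big]\,d\nu(s).
$$
Discard the event $\|g\|_\infty>\sqrt{2\lambda}$, which has probability at most $de^{-\lambda}$. On its complement, the first phase is bounded by $\tau=3dt\lambda^2$. Replace the first exponential by its Taylor polynomial of degree less than $j=\lceil e^2\tau\rceil$. The error is at most $\tau^j/j!\le e^{-j}\le e^{-\lambda}$. After we take real parts, every column is a polynomial in $x$ of degree less than $j$. So $K_1[U,S]$ is within $T^Ce^{-\lambda}$ of a matrix of rank at most $j^d$. By (3.5), the same holds for $Z[P,F]$.

For $V\subseteq S$, block inversion gives $Z-A_{S\setminus V}^{-1}=Z[S,V]\,Z[V,V]^{-1}Z[V,S]$. Add these identities for $P$ and for $F$, and subtract the one for $V=P\cup F$. With $J=\operatorname{diag}(Z[P,P],Z[F,F])$, the result is
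$$
M_S=Z[S,V]\;J^{-1}\big(Z[V,V]-J\big)Z[V,V]^{-1}\;Z[V,S].
$$
The only nonzero blocks of $Z[V,V]-J$ are $Z[P,F]$ and its transpose. The other factors have norm at most $T^C$. The lemma follows with $r=2j^d$. ∎

We write $\partial^k$ for any partial derivative of order $k$ in $\theta$.

**Lemma 3.6.** *For every node $S$ and $0\le k\le2$,*
$$
\big\|A_S^{1/2}(\partial^kM_S)A_S^{1/2}\big\|_*\le C\log^{4d+k}T,\qquad|\partial^k\gamma_S|\le C\log^{4d+k+1}T .
$$
*Moreover, $\|\partial^kM_S\|\le T^C$ for $k\le3$.*

*Proof.* We first show that
$$
\pm\,\partial^kA_S\preceq(C\log T)^kA_S\qquad(k\le3).
\tag{3.6}
$$
Differentiate the density of $g/(sl)$ in (2.1) $k$ times with respect to $\log l$. This inserts into the expectation a polynomial of degree $k$ in $\|g\|^2$, whose coefficients depend only on $d$. For $v$ supported on $S$, the event $\|g\|^2\le C\log T$ contributes at most $(C\log T)^kv^\top Kv$ in absolute value. For large $C$ its complement contributes at most $\mu\|v\|^2$, because $|\hat v|^2\le m\|v\|^2$. A derivative in $\log f$ multiplies by $2$, and a derivative in $\log\mu$ keeps only the term $f^2\mu I$. This proves (3.6).

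The bound (3.6) passes to principal submatrices. For $U\subseteq S$ we can therefore write $\partial^k(A_U^{-1})=A_U^{-1/2}XA_U^{-1/2}$ with $\|X\|\le(C\log T)^k$. The matrix $A_S^{1/2}[S,U]\,A_U^{-1/2}$ has orthonormal columns. Summing over the at most four terms of $M_S$, we find
$$
\|H_k\|\le C\log^kT,\qquad\text{where }H_k=A_S^{1/2}(\partial^kM_S)A_S^{1/2},\quad k\le3 .
$$
This proves the last assertion. It also proves the nuclear norm bound for leaves, which have $m\le m_0$.

Now let $S$ be internal and $k\le2$. A difference quotient with step $\delta$ combines at most four values of $M_S$ and approximates $\partial^kM_S$ within $T^C\delta$. Lemma 3.5 then gives
$$
\sigma_{4r+1}(H_k)\le T^C\big(\delta+\delta^{-2}e^{-\lambda}\big).
$$
Choose $\delta=T^{-C'}$ and then $\lambda=C''\log T$ so that the right side is at most $1/(2m)$. Since $t\le C\log^2T$, we have $r\le C\log^{4d}T$. The nuclear norm bound follows from $\|H_k\|_*\le4r\|H_k\|+1/2$.

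For an internal node, $\gamma_S=\log|I-H_0|$. The eigenvalues of $I-H_0=A_S^{1/2}G_SA_S^{1/2}$ lie in $[T^{-C},T^C]$, and all but $4r$ of them are within $1/(2m)$ of $1$. Hence $|\gamma_S|\le Cr\log T+1$. For a leaf, $|\gamma_S|\le C\log T$ directly.

Finally, $\partial\log|A_U|=-\operatorname{tr}\big(A_S\,\partial(A_U^{-1})\big)$ for $U\subseteq S$. Summing gives $\partial\gamma_S=-\operatorname{tr}(A_S\,\partial M_S)$, and so
$$
\partial'\partial\gamma_S=-\operatorname{tr}(\partial'A_S\;\partial M_S)-\operatorname{tr}(A_S\;\partial'\partial M_S).
$$
The bounds for $k=1,2$ now follow from (3.6) and the nuclear norm bounds. ∎

The iterates of an optimizer depend on $y$, so we need a bound that is uniform in $\theta$.

**Lemma 3.7.** *If $y$ is $(\alpha,\Lambda)$-compatible, then for $0\le k\le2$,*
$$
\Big(\mathbb E_y\sup_{\theta\in\Theta}|\partial^k\Delta_S|^2\Big)^{1/2}\le C\Lambda\,m^\alpha\log^{4d+k+1}T .
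$$

*Proof.* By (3.4) and Lemma 3.6, it suffices to treat $Q(\theta)=y_S^\top(\partial^kM_S)y_S$. Diagonalizing $H_k$ gives $Q(\theta)=\sum_ic_i(v_i^\top y)^2$. Here each $v_i$ is supported on $S$, $v_i^\top Av_i=1$, and $\sum_i|c_i|=\|H_k\|_*$. By (2.2) and Minkowski's inequality,
$$
\|Q(\theta)\|_{L^p}\le Cp\,\Lambda m^\alpha\log^{4d+k}T\qquad(p\ge2).
$$
Applying (2.2) to coordinate vectors also gives
$$
\big\|\,\|y_S\|^2\big\|_{L^2}\le4\Lambda mf^2(1+\mu)\le8\Lambda T^3 .
\tag{3.7}
$$
Since $\|\partial^{k+1}M_S\|\le T^C$, there is a grid of at most $T^{C'}$ points in $\Theta$ on which the maximum of $|Q|$ is within $T^{-3}\|y_S\|^2$ of the supremum. Take $p=2+C'\log T$. The $L^p$ norm of the grid maximum is then at most $e\max_\theta\|Q(\theta)\|_{L^p}$, and (3.7) controls the remainder. ∎

### 3.3. Mean and variance

From now on we set $\eta=\max\{1/2-\alpha,\,0\}$.

**Theorem 3.8 (Mean and variance of the separator estimator).** *For every $y$ and every $\theta\in\Theta$, the estimator (3.3) has mean $(L,\nabla L)/n$. Define*
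$$
\mathcal V=\mathbb E_y\sup_{\theta\in\Theta}\mathbb E\big[\|\widehat D\|^2\,\big|\,y\big].
$$

* (a) *If $\alpha<1/2$, the estimator reads at most $C$ labels in expectation. For $(\alpha,\Lambda)$-compatible labels,*
$$
\mathcal V\le C\Lambda^2\log^{8d+4}\chi .
$$
* (b) *If $1/2\le\alpha\le1$, it reads $O(\log2n)$ labels in expectation. For $(\alpha,\Lambda)$-compatible labels,*
$$
\mathcal V\le C\Lambda^2n^{2\alpha-1}\log^{8d+5}(n\chi).
$$

*Proof.* The mean is given by Proposition 3.3. The expected number of labels read is $\sum_Sp_S|S|\le n^{-1}\sum_S|S|^{1-\eta}$, which Lemma 3.2 bounds as stated. Proposition 3.3 and Lemma 3.7 give
$$
\mathcal V\le\frac{C\Lambda^2}n\sum_S|S|^{\eta+2\alpha}\log^{8d+4}(|S|\chi).
$$
In case (a) we have $\eta+2\alpha=1-\eta$, and (3.2) applies. In case (b) we use $|S|^{2\alpha}\le n^{2\alpha-1}|S|$ and the bound on $\sum_S|S|$. ∎

The bound in (a) does not involve the number or spacing of the points, the smoothness of the kernel, or the condition number of $A$. For a given $\Lambda$, it is the same in the low-rank, middle-rank and nearly diagonal regimes.

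## 4. Implementation and optimality

### 4.1. Evaluating an increment

Cholesky factorization evaluates $D_S$ in $O(|S|^3)$ operations, which is too slow for the rare large nodes. We therefore approximate $D_S$ from the subtree below $S$, and then remove the error by a second randomization.

We use the randomized range finder in the following form [11, Theorem 10.5]. Let $X$ be $u\times u$, let $r\ge2$ and $2r+1\le u$, and let $\Omega$ be a standard Gaussian matrix with $2r+1$ columns. If $Q$ is an orthonormal basis for the range of $X\Omega$, then
$$
\mathbb E\|X-QQ^\top X\|_F\le\sqrt{2u}\;\sigma_{r+1}(X).
\tag{4.1}
$$
When $u<2r+1$ we take $Q=I$.

**Lemma 4.1.** *For a node $S$ with $m$ points and $T=m\chi$, a randomized algorithm using $O(m\log^{12d+2}T)$ operations returns $\widetilde D_S$ with*
$$
\mathbb E\|\widetilde D_S-D_S\|^2\le T^{-8}(1+\|y_S\|^2)^2 .
$$

*Proof.* Leaves are evaluated exactly, so let $S$ be internal. Put $\lambda=C_2\log^2T$, where $C_2$ is chosen last. Lemma 3.5 gives a rank $r=O(\log^{6d}T)$ that serves for every node $U$ of the subtree rooted at $S$. By Lemma 3.2, the subtree rooted at $U$ has depth $O(\log T)$ and total size $O(|U|\log T)$.

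Call a matrix on $U$ *compressed* if it is stored as a signed sum with one term for each node of this subtree, where each term is a factored matrix of rank $O(r)$ supported on its node. A compressed matrix and its transpose can be applied in $O(|U|r\log T)$ operations.

*Step 1: products.* For an internal node $U=P\cup N\cup F$, the matrix $A_U$ differs from $A_{P\cup N}+A_{N\cup F}-A_N$ only by the block $f^2K[P,F]$ and its transpose. Cover $P$ by $O(t^d)$ cubes of side $b=h/(5t\sqrt d)$, each meeting $P$.

Let $x'\in F$, and let $z$ lie in the complex polydisc of radius $2b$ about the center of one of these cubes. Then $\|\operatorname{Re}z-x'\|\ge\|\operatorname{Im}z\|$, so $\operatorname{Re}\sum_i(z_i-x_i')^2\ge0$. Hence $\kappa_l(\cdot,x')$ is analytic and bounded by $1$ on the polydisc. Tensor Chebyshev interpolation of degree $O(\lambda)$ on each cube, as in [9], now factors $K[P,F]$ with rank $O((t\lambda)^d)$ and entrywise error $e^{-\lambda}$. It uses only kernel values. Summing over descendants gives a compressed matrix $\widetilde A_U$ within $T^Ce^{-\lambda}$ of $A_U$.

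*Step 2: inverses.* We build compressed approximations of $A_U^{-1}$ from the leaves upward. Suppose those of the children of $U$ have error at most $\delta$, where $\delta\ge e^{-\lambda}$. Their signed sum $\widetilde G$ is within $3\delta$ of $G_U$. Put $R=I-A_UG_U=A_UM_U$. Then
$$
M_U=G_U(I-R)^{-1}R,\qquad\gamma_U=\log|I-R|,\qquad\|(I-R)^{-1}\|\le T^C .
\tag{4.2}
$$

The matrix $X=I-\widetilde A_U\widetilde G$ is within $T^C\delta$ of $R$, so $\sigma_{r+1}(X)\le T^C\delta$ by Lemma 3.5. Apply (4.1) and Markov's inequality. Except with probability $T^{-C_1}$, we obtain a factored matrix $\widetilde R$ of rank at most $2r+1$ within $T^{C+C_1}\delta$ of $R$.

Substitute $\widetilde G$ and $\widetilde R$ into (4.2), using the Woodbury formula and the matrix determinant lemma. This gives a factored $\widetilde M_U$ and a number $\widetilde\gamma_U$. Their errors are at most $T^{C+C_1}\delta$, provided this quantity is below $1$. The compressed approximation of $A_U^{-1}$ is $\widetilde G+\widetilde M_U$.

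Each level multiplies the error by at most $T^{C+C_1}$, and there are $O(\log T)$ levels. A large enough $C_2$ therefore keeps all errors below any prescribed power of $1/T$. The node $U$ costs $O(|U|r^2\log T)$ operations, so the total is $O(mr^2\log^2T)$.

*Step 3: gradients and failures.* Formula (3.4) now yields $\Delta_S$ to within any prescribed power of $1/T$ times $1+\|y_S\|^2$. By Lemma 3.6, $\Delta_S$ and its first two derivatives are bounded by $T^{C_0}(1+\|y_S\|^2)$. Three more runs and forward differences therefore give $\nabla\Delta_S$ to the required accuracy.

Return zero if an operation is undefined, and clip each output component to the bound just stated. The failure probability over all nodes is at most $T^{C-C_1}$. Choose $C_1$ large compared with $C_0$, and then choose $C_2$. This gives the stated mean square error. ∎

To restore exactness, draw an independent Bernoulli variable $\xi$ with mean $m^{-2}$, and replace $D_S$ in (3.3) by
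$$
D_S'=\widetilde D_S+\xi\,m^2\,(D_S-\widetilde D_S).
\tag{4.3}
$$
The exact value $D_S$ is computed only when $\xi=1$.

### 4.2. The cost of a sample

**Theorem 4.2 (Cost of the separator estimator).** *With the replacement (4.3), all conclusions of Theorem 3.8 remain valid. In addition, the following hold for every $y$ and every $\theta\in\Theta$.*

* (a) *After $O(n\log2n)$ operations that use only the locations, one sample takes $O(\log^{12d+2}\chi)$ expected operations if $\alpha<1/2$, and $O(\log^{12d+3}(n\chi))$ otherwise.*
* (b) *If the data are given as an array in Morton order, no preprocessing is needed, and one sample takes $\log^{O(d)}(n\chi)$ expected operations.*

*Proof.* We have $\mathbb ED_S'=D_S$, and Lemma 4.1 gives
$$
\mathbb E\|D_S'-D_S\|^2\le m^2\,\mathbb E\|\widetilde D_S-D_S\|^2\le T^{-6}(1+\|y_S\|^2)^2 .
$$
This bound does not depend on $\theta$, and by (3.7) its mean over $y$ is at most $81\Lambda^2$. The proof of Theorem 3.8 is therefore unchanged apart from constants.

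The exact evaluation adds $m^{-2}\cdot O(m^3)=O(m)$ expected operations. The expected cost of evaluating the selected node is thus at most
$$
\frac Cn\sum_S|S|^{1-\eta}\log^{12d+2}(|S|\chi),
$$
which Lemma 3.2 bounds as stated. It remains to select the node.

For (a), sort the points and build the tree. The split in Lemma 3.1 takes $O(|S|)$ operations, so Lemma 3.2 bounds the total. An alias table [23] for the probabilities $p_S$ and the empty outcome then selects a node in constant time.

For (b), construct only the nodes on the walk and their children. Store each as a sorted list of intervals of the array. To split a node, scan its list to find the endpoints of the $O(1)$ runs in Lemma 3.1. These endpoints determine $B$. All the sets $B_j$ are unions of cubes from one family of $(3t)^d$ dyadic cubes of side $h/t$. Each such cube is an interval of the array and is found by binary search.

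The shell counts and the lists of the children follow by intersecting intervals. A child has at most $O(t^d)$ more intervals than its parent. Since the depth is $O(\log n)$ and $t=O(\log^2n)$, the walk and its weights $w_S$ cost $\log^{O(d)}n$. The subtree of the selected node is then built in $O(|S|\log2|S|)$ operations. ∎

### 4.3. Discussion on the exponent $\alpha$

For $\alpha>1/2$, Theorem 3.8 allows a variance of order $n^{2\alpha-1}$. In the setting of Theorem 4.2(b), no unbiased estimator avoids this loss.

**Theorem 4.3 (Lower bound on work times variance).** *Let $d\ge2$ and $1/2<\alpha\le1$, and let $n$ be a sufficiently large power of two. Take the RBF kernel with $f=l=1$ and $\mu=n^{-4}/8$, and let $\Theta$ consist of this one point. Consider an adaptive randomized algorithm that reads entries of the Morton-ordered array of locations and labels.*

*Suppose that, on every data set with deterministic $(\alpha,1)$-compatible labels, it reads at most $W\le n/16$ entries in expectation and returns an unbiased estimate of $L/n$ with variance at most $V$. Then*
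$$
WV\ge c\,n^{2\alpha-1}
$$
*for an absolute constant $c>0$. The same holds for estimates of $n^{-1}\,\partial L/\partial\log f$.*

*Proof.* We work in the first two coordinates. Put $q=n/4$ and $h=n^{-2}$, so that $\mu=h^2/8$. For $1\le i\le2q$, let $c_i$ be the center of the dyadic square $[(i-1)h,ih)\times[0,h)$. The base instance has two points in each square:

* for $i\le q$, the vertical pair $c_i\pm(0,h/(4\sqrt q))$ with labels $\pm a$, where $a^2=\mu n^{\alpha-1}$;
* for $i>q$, the horizontal pair $c_i\pm(h/4,0)$ with labels $0$.

For $q<j\le2q$, instance $j$ replaces the pair in square $j$ by the vertical pair $c_j\pm(0,h/4)$, still with labels $0$. Its array differs from the base array only in the two entries of that square. All these instances are $(\alpha,1)$-compatible, because
$$
(v^\top y)^2\le a^2\|v\|_0\|v\|^2\le\|v\|_0^\alpha\,\mu\|v\|^2 .
$$

Reflection in the line through the centers permutes the points, commutes with $A$, and sends $y$ to $-y$. The odd subspace has an orthonormal basis with one vector $(e_+-e_-)/\sqrt2$ for each vertical pair. If the pairs $i$ and $k$ have half-heights $\tau_i$ and $\tau_k$, the corresponding entry of $K$ is
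$$
2e^{-(\|c_i-c_k\|^2+\tau_i^2+\tau_k^2)/2}\sinh(\tau_i\tau_k)=2\tau_i\tau_k\big(1+O(n^{-2})\big).
$$
On this subspace, therefore, $A=\mu\big(I+bb^\top+O(n^{-2})\big)$ in the spectral norm, where $b_i=4\tau_i/h$.

We have $\|b\|^2=1$ in the base instance and $\|b\|^2=2$ in instance $j$. In both, $b^\top y=\|y\|$ and $\|y\|^2=\mu n^\alpha/2$. The Sherman–Morrison formula gives
$$
y^\top A^{-1}y=\big(\tfrac14+o(1)\big)n^\alpha\ \text{ in the base instance},\qquad
y^\top A^{-1}y=\big(\tfrac13+o(1)\big)n^\alpha\ \text{ in instance }j .
$$
Moving two points changes $\log|A|$ by at most $2\log(1+1/\mu)=O(\log n)$, since every conditional variance lies in $[\mu,1+\mu]$. Also $\partial L/\partial\log f=n-y^\top A^{-1}y$. For either target, the values on the two instances thus differ in absolute value by some $\delta\ge n^{\alpha-1}/25$.

Choose $j$ so that, on the base instance, the algorithm reads an entry of square $j$ with probability at most $W/q$. Run it on both instances with the same random numbers, and call the outputs $X_0$ and $X_j$. They agree unless that square is read. By the Cauchy–Schwarz inequality,
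$$
\delta=|\mathbb E(X_j-X_0)|\le\sqrt{W/q}\;\|X_j-X_0\|_{L^2}\le\sqrt{W/q}\,\big(2\sqrt V+\delta\big).
$$
Since $W\le q/4$, this yields $WV\ge q\delta^2/16$. ∎

Here $\log\chi=O(\log n)$, so Theorems 3.8 and 4.2 give $WV\le n^{2\alpha-1}\log^{O(d)}n$. On sorted data, polylogarithmic work and variance are therefore attainable uniformly over polynomially small noise levels if and only if $\alpha\le1/2$.

## 5. GP training

Let $\bar L=L/n$, and let $\Pi$ be the Euclidean projection onto $\Theta$. We consider the iteration
$$
\theta_{k+1}=\Pi(\theta_k-u_k/H),
$$
where $u_k$ is the average of $b$ independent gradient estimates at $\theta_k$. Stationarity is measured by
$$
\mathcal G(\theta)=H\big(\theta-\Pi(\theta-\nabla\bar L(\theta)/H)\big),
$$
which equals $\nabla\bar L(\theta)$ when the projection is inactive.

**Corollary 5.1.** *Let $y$ be $(\alpha,\Lambda)$-compatible with $\alpha<1/2$, and let $0<\epsilon,\delta<1$. Put $H=C\delta^{-1}\Lambda\log^{4d+3}\chi$ with $C$ sufficiently large, and $b=\lceil26H^2/\epsilon^2\rceil$. With probability at least $1-\delta$ over $y$, the first $b$ iterates from any $\theta_0\in\Theta$ satisfy*
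$$
\frac1b\sum_{k=0}^{b-1}\mathbb E\big[\|\mathcal G(\theta_k)\|^2\,\big|\,y\big]\le\epsilon^2 .
$$
*In expectation, the run reads $O(H^4\epsilon^{-4})$ labels and, after preprocessing, uses $O(H^4\epsilon^{-4}\log^{12d+2}\chi)$ operations.*

*Proof.* By (3.1), Lemma 3.7, and (3.2) with $\zeta=1-\alpha$,
$$
\mathbb E_y\sup_\Theta|\partial^k\bar L|\le C\Lambda\log^{4d+3}\chi\qquad(k\le2).
$$
Apply Markov's inequality to these bounds and to Theorem 3.8. With probability at least $1-\delta$, throughout $\Theta$,
$$
|\bar L|\le H,\qquad\|\nabla^2\bar L\|\le H,\qquad\mathbb E\big[\|\widehat D\|^2\,\big|\,y\big]\le H^2 .
$$

Fix such a $y$. The rest is the standard descent argument [10]. Put $e_k=u_k-\nabla\bar L(\theta_k)$ and $s_k=\theta_{k+1}-\theta_k$. Unbiasedness gives $\mathbb E\|e_k\|^2\le H^2/b$. The projection satisfies $u_k^\top s_k\le-H\|s_k\|^2$, so
$$
\bar L(\theta_{k+1})\le\bar L(\theta_k)-\tfrac H4\|s_k\|^2+\tfrac1H\|e_k\|^2 .
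$$
Since $\|\mathcal G(\theta_k)\|\le H\|s_k\|+\|e_k\|$, it follows that
$$
\|\mathcal G(\theta_k)\|^2\le8H\big(\bar L(\theta_k)-\bar L(\theta_{k+1})\big)+10\|e_k\|^2 .
$$
Averaging over $k$ gives the bound $26H^2/b\le\epsilon^2$. The run uses $b^2$ samples, whose cost is given by Theorem 4.2. ∎

The same estimator is used for every $\epsilon$. There is no truncation level to tune, and no bias that limits the attainable accuracy.

## 6. Conclusion

In fixed dimension, the exact GP marginal likelihood admits stochastic gradients with the properties familiar from empirical risk minimization. They are unbiased and, after a geometric preprocessing step, their expected cost does not grow with the data. Their variance does not grow either, as long as the misspecification exponent is below $1/2$. The reason is that four batch likelihoods arranged around a thin separator cancel up to a matrix of polylogarithmic numerical rank.

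The results are theoretical. The constants grow rapidly with $d$, arithmetic is exact, and we report no experiments. One sample has the accuracy of a minibatch gradient, so it is not a substitute for a full-data evaluation at high precision. The lower bound uses polynomially small noise and excludes preprocessing. We do not know whether a fixed noise level, or more extensive preprocessing of the locations, moves the threshold beyond $\alpha=1/2$.
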